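# SUFFICIENT MATRICES WITH ZERO DIAGONAL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Every row (column) sufficient matrix of order $n$ is a Schur complement in a row (column) sufficient matrix of order $4n$ with zero diagonal, and its linear complementarity problems carry over with an affine bijection between solution sets. For the Schur complement representation, two additional indices suffice for **P**-matrices and positive semi-definite matrices, whereas some row sufficient matrices of even order $n$ need at least $(n-2)/12$.

## 1. Background

The linear complementarity problem (LCP) $(q,M)$ asks for a vector $z$ such that

$$
z\ge 0,\qquad w=q+Mz\ge 0,\qquad z^{\mathrm T}w=0 .
$$

Row and column sufficient matrices were defined by Cottle, Pang and Venkateswaran [4]. They include the **P**-matrices (those with positive principal minors) and the **PSD**-matrices (those, symmetric or not, with $x^{\mathrm T}Mx\ge0$ for all $x$). Cottle [1] extended the principal pivoting method from these two classes to all row sufficient matrices. To show that the extension has content, he exhibited a sufficient matrix of order 3 that no positive scaling brings into either class. That matrix is *hollow*: its diagonal is zero.

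How much of the theory is already present in the hollow case? Within the older classes, very little is. No **P**-matrix is hollow. A hollow **PSD**-matrix is skew-symmetric, as are all its Schur complements, and its LCP is the system of linear inequalities $z\ge0,\ q+Mz\ge0,\ q^{\mathrm T}z\le0$. A hollow row sufficient matrix has the sign pattern of a skew-symmetric matrix, so one might expect it to be almost as special.

We prove that the hollow case contains the general one. Every row (column) sufficient matrix $M$ of order $n$ is a Schur complement in a hollow row (column) sufficient matrix $H$ of order $4n$. Each problem $(q,M)$ corresponds to a problem $(p,H)$ whose solution set is an affine copy of its own. For rational data the construction takes polynomial time.

We also determine the order of growth of the number of indices that must be added. Two suffice for **P**-matrices and **PSD**-matrices. For row sufficient matrices of even order $n$, the worst case lies between $(n-2)/12$ and $3n$.

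To our knowledge the question has not been studied. The nearest structural results are the sign conditions at a zero diagonal entry in [1] and the general tests for sufficiency in [2] and [10]. Recognition is coNP-complete for row and for column sufficient matrices by Tseng [9], and for sufficient matrices by the recent work of Ma, Végh and Vladu [6]. Our construction sharpens these results to hollow matrices. It also shows that the open problem of solving sufficient LCPs in polynomial time (see [5], [6]) is equivalent to its hollow case.

Section 2 fixes terminology and takes a second look at Cottle's example. Section 3 develops a test for sufficiency. Section 4 treats the two classical matrix classes and proves the lower bound. Section 5 gives the general construction and its consequences.

## 2. Definitions and an example

We write $x*y$ for the componentwise product of two vectors, and $X_\beta$ for the rows of $X$ indexed by $\beta$. An empty determinant equals 1. Throughout,

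$$
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$

**Definition.** A real square matrix $M$ is *column sufficient* if $x*(Mx)\le0$ implies $x*(Mx)=0$. It is *row sufficient* if $M^{\mathrm T}$ is column sufficient, and *sufficient* if it has both properties.

**Definition.** A matrix $N$ is an *extension* of $M$ *by $s$ indices* if it has a nonsingular principal submatrix $N_{\alpha\alpha}$ of order $s$ such that

$$
M=N_{\bar\alpha\bar\alpha}-N_{\bar\alpha\alpha}N_{\alpha\alpha}^{-1}N_{\alpha\bar\alpha}. \tag{1}
$$

Thus $M$ is the $\bar\alpha\bar\alpha$ block of the principal pivotal transform $\wp_\alpha(N)$. The $\alpha\bar\alpha$ block of that transform is $-N_{\alpha\alpha}^{-1}N_{\alpha\bar\alpha}$. If $N$ extends $M$, then $N^{\mathrm T}$ extends $M^{\mathrm T}$.

**Example 1.** The sufficient matrix exhibited in [1] is

$$
N=\begin{pmatrix}0&-1&2\\2&0&-2\\-1&1&0\end{pmatrix}.
$$

With $\alpha=\{1,2\}$, formula (1) gives $M=(1)$. So $N$ is a hollow sufficient extension of the simplest **P**-matrix. No hollow **PSD**-matrix extends $(1)$.

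## 3. Elementary properties and a test for sufficiency

We use the following facts from [1].

- Row sufficiency and column sufficiency are each inherited by principal submatrices, principal rearrangements and principal pivotal transforms. Hence they pass from $N$ to $M$ in (1).
- Each is preserved by $N\mapsto SNS$ for diagonal $S$.
- Each implies that all principal minors are nonnegative.

From [3] we use that $x*(Fx)\le0$ implies $x=0$ when $F\in\mathbf P$, and that for diagonal $D$

$$
\det(N_{\beta\beta}+D)=\sum_{\gamma\subseteq\beta}\det D_{\gamma\gamma}\,\det N_{\beta\setminus\gamma,\,\beta\setminus\gamma}. \tag{2}
$$

The first proposition is also contained in [1].

**Proposition 1.** If $N$ is column sufficient, $n_{ii}=0$ and $n_{ji}\ne0$, then $n_{ij}n_{ji}<0$.

**Proof.** Take $x_i=1$, $x_j=-\delta n_{ji}$ with small $\delta>0$, and all other components zero. Then $x_j(Nx)_j<0$. Hence $x_i(Nx)_i=-\delta n_{ij}n_{ji}$ must be positive. ■

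Our extensions come from pencils $N(\sigma)=\sigma K+W$. Each principal minor of $N(\sigma)$ is a polynomial in $\sigma$. Call a positive number *large* if it exceeds every real root of those among these polynomials that are not identically zero. A *test pair* $(\beta,D)$ consists of an index set with $|\beta|\ge2$ and a diagonal $0/1$ matrix indexed by $\beta$.

**Proposition 2.** Let $K$ and $W$ be hollow. Suppose that each test pair satisfies one of the following conditions:

(a) the polynomial $\det(N(\sigma)_{\beta\beta}+D)$ has a positive leading coefficient;

(b) for every $\sigma$ there is a vector $v\neq0$ with $N(\sigma)_{\beta\beta}v=0$ and $Dv=0$.

Then $N(\sigma)$ is column sufficient for every large $\sigma$.

**Proof.** The alternative also holds when $|\beta|=1$, since $D=(1)$ gives (a) and $D=(0)$ gives (b). Fix a large $\sigma$ and put $N=N(\sigma)$. Taking $D=0$ shows that each principal minor is either positive at $\sigma$ or identically zero.

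Suppose that $x*(Nx)$ is nonpositive and nonzero, and choose such an $x$ with minimal support $\beta$. Then $(N_{\beta\beta}+E)x_\beta=0$ for a nonnegative diagonal matrix $E$. In the expansion (2) of $\det(N_{\beta\beta}+E)=0$ all terms are nonnegative. They therefore vanish, and they do so identically in $\sigma$. Consequently (a) fails for the $0/1$ matrix $D$ with the same support as $E$.

Take $v$ from (b) and extend it by zeros. Every vector $x'=x-\lambda v$ satisfies $(N_{\beta\beta}+E)x'_\beta=0$ and $Ex'_\beta=Ex_\beta$. Hence $x'*(Nx')=x*(Nx)$. A suitable $\lambda$ makes the support smaller, a contradiction. ■

For a square matrix $A$ and a matrix $X$ with two columns, put

$$
\Delta(A,X)=\det\begin{pmatrix}A&X\\-X^{\mathrm T}&0\end{pmatrix}.
$$

**Proposition 3.** Let $A\in\mathbf{PSD}$ have order at least 2 and nullity $c\le2$, and suppose that $A$ is not skew-symmetric. Then $\Delta(A,X)$ is a nonnegative polynomial in $X$ that is not identically zero.

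**Proof.** The bordered matrix is **PSD**, so its determinant is nonnegative. Since $A$ and $A^{\mathrm T}$ have the same kernel, a congruence reduces us to $A=0_c\oplus B$, where $B$ is nonsingular, **PSD** and not skew-symmetric. The matrix $B^{-1}$ has the same three properties. For $X=I_c\oplus Y$, where $Y$ has $2-c$ columns,

$$
\Delta(A,X)=\det B\,\det(Y^{\mathrm T}B^{-1}Y).
$$

This settles $c=2$. If $c=1$, choose a vector $Y$ with $Y^{\mathrm T}B^{-1}Y>0$. If $c=0$ and $B$ is symmetric, any $Y$ of rank 2 will do. Otherwise choose $Y$ so that $Y^{\mathrm T}B^{-1}Y$ is not symmetric. A nonsymmetric **PSD**-matrix of order 2 has positive determinant. ■

## 4. Extensions by few indices

A hollow matrix has no pivot block of order 1. Thus a hollow extension of a matrix that is not already hollow needs at least two indices. Both classical classes attain this bound.

**Theorem 1.** Every **P**-matrix and every **PSD**-matrix has a hollow sufficient extension by two indices.

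**Proof.** Let $M$ have order $n$ and put $\hat M=0_2\oplus M$. Let $X\in R^{(n+2)\times2}$ have independent first two rows and a first column $u$ without zeros. Define $c_j=\hat m_{jj}/u_j$ and

$$
N(\sigma)=\sigma XJX^{\mathrm T}+\hat M-uc^{\mathrm T}.
$$

This matrix is hollow. For $\sigma>0$ the difference $N(\sigma)-\hat M$ has rank 2. Its leading block of order 2 is nonsingular, because $c_1=c_2=0$. The Schur complement of that block in $N(\sigma)-\hat M$ is therefore zero, and $N(\sigma)$ extends $M$.

For a test pair, put $A=\hat M_{\beta\beta}+D$. With $e_1=(1,0)^{\mathrm T}$,

$$
\det(N(\sigma)_{\beta\beta}+D)
=\det\begin{pmatrix}A&X_\beta\\-\sigma JX_\beta^{\mathrm T}+e_1c_\beta^{\mathrm T}&I\end{pmatrix}
=\sigma^2\Delta(A,X_\beta)+O(\sigma). \tag{3}
$$

We now choose $X$ so that Proposition 2 applies to the pencil and to its transpose.

*Suppose $M\in\mathbf P$.* Let row $i$ of $X$ be $(t^i,t^{2i})$. Laplace expansion gives

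$$
\Delta(\hat M_{\beta\beta},X_\beta)=\sum_{\rho,\rho'}\pm\det X_\rho\,\det X_{\rho'}\,\det\hat M_{\beta\setminus\rho,\,\beta\setminus\rho'} ,
$$

where $\rho,\rho'$ range over the two-element subsets of $\beta$ and the sign is $+$ when $\rho=\rho'$. A term can be nonzero only if both sets contain $\beta\cap\{1,2\}$.

For $i<j$, the polynomial $\det X_{\{i,j\}}$ is monic of degree $i+2j$ in $t$. Among the admissible sets there is a unique $\rho$ of greatest degree, obtained by completing $\beta\cap\{1,2\}$ with the largest elements of $\beta$. The leading coefficient of the sum is thus a principal minor of $M$, which is positive.

Choose $t>1$ so that all these sums are positive. By (3), condition (a) holds when $D=0$. By (2), it then holds for every test pair.

*Suppose $M\in\mathbf{PSD}$.* There are finitely many test pairs. By Proposition 3 we can choose $X$ so that $\Delta(A,X_\beta)>0$ whenever $A$ has nullity at most 2 and is not skew-symmetric. These pairs satisfy (a).

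If $A$ is skew-symmetric, then $D=0$ and $c_\beta=0$, so $N(\sigma)_{\beta\beta}$ is skew-symmetric for every $\sigma$. Its determinant is a nonnegative polynomial, which gives (a) or (b).

If $A$ has nullity at least 3, some nonzero $v\in\ker A$ is annihilated by $(N(\sigma)-\hat M)_{\beta\beta}$, whose rank is at most 2. From $0=v^{\mathrm T}Av\ge v^{\mathrm T}Dv$ we get $Dv=0$, and then $N(\sigma)_{\beta\beta}v=0$. This is (b). All three cases apply equally to the transpose. ■

For row sufficient matrices no bounded number of indices is enough. The proof rests on the inequalities (4) below, which are a signed form of the simplest of the "$n$-step vector" conditions of Pang and Chandrasekaran [8].

**Theorem 2.** For each even $n$ there is a row sufficient matrix of order $n$ all of whose hollow row sufficient extensions add at least $(n-2)/12$ indices. The same holds for column sufficiency.

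**Proof.** By transposition it suffices to treat column sufficiency. Let $n=2k$. Let $F$ be the matrix of order $k$ with entries 2 on the diagonal, 3 above it and 1 below it.

We have $x^{\mathrm T}Fx=(\sum_i x_i)^2$, so $F$ is **PSD**. If $Fx=0$, then $\sum_ix_i=0$, the last row gives $x_k=0$, and differences of consecutive rows give $x_i+x_{i+1}=0$. Hence $x=0$ and $\det F>0$. All principal submatrices of $F$ have the same form, so $F\in\mathbf P$.

Put

$$
M=\begin{pmatrix}0&F\\-I&I\end{pmatrix},
$$

with indices $1,\dots,k,1',\dots,k'$. Suppose $x*(Fy)\le0$ and $y*(y-x)\le0$. Then $x_iy_i>0$ wherever $y_i\ne0$. Hence $y*(Fy)\le0$, so $y=0$ and both products vanish. Thus $M$ is column sufficient.

Let $N$ be a hollow column sufficient extension of $M$ with pivot set $\alpha$, where $|\alpha|=s$. Put $N'=\wp_\alpha(N)$. Say that $a\in\alpha$ *meets* $i\in\{1,\dots,k\}$ if $n'_{ai}\ne0$. We claim that each $a$ meets at most four indices.

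Write $\xi_i=n'_{ai}$ and $\eta_i=n'_{ia}$, and let $j\ne i$. Pivot in $N'$ on $\{j,j'\}$. Column $i$ is zero in these two rows, so the entries in positions $(i,i)$ and $(a,i)$ remain $0$ and $\xi_i$. In columns $j,j'$, row $i$ is $f_{ij}/2$ times row $j$. The entry in position $(i,a)$ therefore becomes $\eta_i-f_{ij}\eta_j/2$. Proposition 1, applied before and after this pivot, gives

$$
\xi_i\ne0\quad\Longrightarrow\quad \xi_i\eta_i<0\quad\text{and}\quad \xi_i\left(\eta_i-\tfrac12f_{ij}\eta_j\right)<0 . \tag{4}
$$

If $\xi_i,\xi_j,\xi_l$ were negative with $i<j<l$, we would have

$$
\eta_i>\tfrac32\eta_j>\tfrac94\eta_l>\tfrac98\eta_i>0,
$$

which is impossible. Three positive values are excluded in the same way. This proves the claim.

Call $i$ *free* if no element of $\alpha$ meets it. There are at least $k-4s$ free indices. For such an index $N_{\alpha i}=0$, so (1) gives $n_{j'i}=m_{j'i}=0$ for $j\ne i$. Since $N$ is hollow, Proposition 1 gives $n_{ij'}=0$ as well.

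Suppose that $i_1<j_1<\dots<i_r<j_r$ are free. On rows $i_1,\dots,i_r$ and columns $j_1',\dots,j_r'$ the matrix $N$ vanishes. There $M$ has entries 3 on and above the diagonal and 1 below it, with determinant $3\cdot2^{r-1}$. By (1), $N_{\bar\alpha\bar\alpha}-M$ has rank at most $s$, so $r\le s$. Hence there are at most $2s+1$ free indices, and $k\le6s+1$. ■

## 5. The hollow form of a linear complementarity problem

Let $M$ be a real matrix of order $n$ with $I+M$ nonsingular. By (2), this holds whenever $M$ is row or column sufficient. Put $R=(I+M)^{-1}$. Describing the graph of $M$ through $R$ is Minty's device [7].

Divide $\{1,\dots,4n\}$ into the $n$ *cells* $\{4i-3,\dots,4i\}$. For $x\in R^{4n}$, let $x^j\in R^n$ collect the $j$-th components of the cells. We write $x=(x^1,x^2,x^3,x^4)$ and partition matrices accordingly. An index set is *thin* if it has at most two elements in each cell. Let $\tau$ be the thin set of all third and fourth positions.

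**Construction of the Hollow Form**

*Step 1.* Choose $0<\varepsilon\le1/(25n^3)$. For $1\le k,l\le4n$, put

$$
K_{kl}=\begin{cases}l-k&\text{if $k$ and $l$ lie in the same cell,}\\ l-k-\varepsilon(1+kl)&\text{otherwise.}\end{cases}
$$

*Step 2.* Put

$$
W=\begin{pmatrix}0&0&R-I&R-I\\-I&0&-R&-R\\0&0&0&0\\0&0&0&0\end{pmatrix},\qquad N(\sigma)=\sigma K+W .
$$

*Step 3.* Choose $\sigma$ large in the sense of Section 3, with $\sigma>\|K_{\tau\tau}^{-1}\|_\infty$. (The inverse exists by Proposition 4.)

*Step 4.* Put $S=\mathrm{Diag}(I,I,-I,I)$ and $H=SN(\sigma)S$.

Both $K$ and $W$ are hollow. The term $\sigma K$ dominates except on the subspace

$$
Z=\{x:\ x^3=-3x^1-2x^2,\ \ x^4=2x^1+x^2\},
$$

where $K$ vanishes and $W$ takes over.

Let $X\in R^{4n\times2}$ have rows $(1,k)$. Then $Z$ consists of the vectors whose restriction to each cell is a linear dependence among the corresponding rows of $X$. Any two rows of $X$ are independent. Hence a vector of $Z$ that is nonzero on a cell has at least three nonzero components there. Moreover, any three indices of a cell form the support of a vector of $Z$, unique up to a factor.

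**Proposition 4.** Both $K$ and $K^{\mathrm T}$ annihilate $Z$. If $\theta$ is thin and $|\theta|\ge2$, then $\det K_{\theta\theta}>0$.

**Proof.** Let $Q$ agree with $XX^{\mathrm T}$ within cells and be zero elsewhere. Then

$$
K=X(J-\varepsilon I)X^{\mathrm T}+\varepsilon Q,
$$

which gives the first assertion.

For thin $\theta$, the matrix $Q_{\theta\theta}$ is positive definite. The matrix $G=X_\theta^{\mathrm T}Q_{\theta\theta}^{-1}X_\theta$ is a sum of orthogonal projections of $R^2$, one for each cell, onto the span of the rows that $\theta$ selects there. In particular $\operatorname{tr}G=|\theta|$. Therefore

$$
\frac{\det K_{\theta\theta}}{\det(\varepsilon Q_{\theta\theta})}
=\det\left(I+(\varepsilon^{-1}J-I)G\right)=1-|\theta|+(1+\varepsilon^{-2})\det G .
$$

If $\theta$ has two elements in one cell, then $\det G\ge1$. Otherwise $G$ dominates the sum of the projections onto two distinct rows $(1,k)$ and $(1,l)$, whence

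$$
\det G\ge\frac{(l-k)^2}{(1+k^2)(1+l^2)}\ge\frac1{289n^4}.
$$

In both cases $\varepsilon^{-2}\det G>2n\ge|\theta|$. ■

The *cell sums* of a vector $y\in R^{4n}$ are the components of $y^1+y^2+y^3+y^4$.

**Proposition 5.** Let $x\in Z$.

(i) If $M$ is column sufficient and the cell sums of $x*(Wx)$ are nonpositive, then $x*(Wx)=0$ and $Wx=(x^2,0,0,0)$.

(ii) If $M$ is row sufficient and the cell sums of $x*(W^{\mathrm T}x)$ are nonpositive, then $x*(W^{\mathrm T}x)=0$ and $W^{\mathrm T}x=(-x^2,0,0,0)$.

**Proof.** On $Z$ we have $x^3+x^4=-(x^1+x^2)$. Put $\zeta=R(x^1+x^2)$ and $e=x^1-\zeta$. Then

$$
x^1=\zeta+e,\qquad x^2=M\zeta-e,\qquad Wx=(M\zeta,-e,0,0). \tag{5}
$$

The vector of cell sums of $x*(Wx)$ is thus $\zeta*(M\zeta)+e*e$. If it is nonpositive, column sufficiency gives $\zeta*(M\zeta)=0$, and then $e=0$. This proves (i).

For (ii), put $\zeta=R^{\mathrm T}(x^1-x^2)$ and $e=x^1-\zeta$. Then

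$$
x^1=\zeta+e,\qquad x^2=e-M^{\mathrm T}\zeta,\qquad W^{\mathrm T}x=(-x^2,0,-e,-e).
$$

The vector of cell sums is $\zeta*(M^{\mathrm T}\zeta)+e*e$, and the same argument applies. ■

Given a test pair $(\beta,D)$, choose a maximal thin set $\theta\subseteq\beta$. Then $|\theta|\ge2$. For each $k\in\beta\setminus\theta$, take the vector of $Z$ that has component 1 at $k$ and is supported on $k$ and the two elements of $\theta$ in its cell. These vectors form a basis for the vectors of $Z$ supported in $\beta$. Let $U$ have them as columns. Extend $D$ by zeros to order $4n$, and put

$$
\Gamma=U^{\mathrm T}(W+D)U .
$$

**Proposition 6.** The polynomial $\det(N(\sigma)_{\beta\beta}+D)$ has degree at most $|\theta|$. Its coefficient of $\sigma^{|\theta|}$ is $\det K_{\theta\theta}\det\Gamma$.

**Proof.** The unit vectors indexed by $\theta$ and the columns of $U_\beta$ together form a matrix of determinant $\pm1$. By Proposition 4, congruence with this matrix transforms $N(\sigma)_{\beta\beta}+D$ into

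$$
\begin{pmatrix}\sigma K_{\theta\theta}+C_1&C_2\\C_3&\Gamma\end{pmatrix},
$$

where $C_1,C_2,C_3$ do not depend on $\sigma$. ■

We can now prove the main result.

**Theorem 3.** Let $M\in R^{n\times n}$ with $I+M$ nonsingular. The hollow matrix $H$ of order $4n$ has the following properties.

(i) $H$ is an extension of $M$.

(ii) $H$ is column sufficient if and only if $M$ is. It is row sufficient if and only if $M$ is.

(iii) For $q\in R^n$, put $p=(Rq,-Rq,0,0)$. The solutions of $(p,H)$ are exactly the vectors

$$
(z,\ w,\ 3z+2w,\ 2z+w),
$$

where $z$ solves $(q,M)$ and $w=q+Mz$.

(iv) If $M$ is rational, a rational such $H$ can be computed in polynomial time.

**Proof.** Write $N=N(\sigma)$. In (i) and (ii) we may replace $H$ by $N$, since $S$ only changes signs inside the pivot set used below.

(i) Let $\alpha$ consist of all second, third and fourth positions. Apply Proposition 6 with $\beta=\alpha$, $\theta=\tau$ and $D=0$. Here $U\lambda=(0,\lambda,-2\lambda,\lambda)$, so (5) gives $\Gamma=R$. Thus $\det N(\sigma)_{\alpha\alpha}$ is a nonzero polynomial, and $N_{\alpha\alpha}$ is nonsingular.

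For any $\zeta$, the vector $x\in Z$ with $x^1=\zeta$ and $x^2=M\zeta$ satisfies $Nx=(M\zeta,0,0,0)$. Hence the Schur complement of $N_{\alpha\alpha}$ is $M$.

(ii) By (i), each property passes from $N$ to $M$. Conversely, let $M$ be column sufficient, and consider a test pair with its matrices $U$ and $\Gamma$.

Suppose $\lambda*(\Gamma\lambda)\le0$, and put $x=U\lambda$. Each column of $U$ is supported in a single cell. Summing $\lambda_k(\Gamma\lambda)_k$ over the columns belonging to a cell therefore gives the corresponding cell sum of $x*(Wx)+x*(Dx)$. These sums are nonpositive and $x*(Dx)\ge0$, so Proposition 5(i) applies. We obtain

$$
Wx=(x^2,0,0,0),\qquad Dx=0,\qquad \lambda*(\Gamma\lambda)=0. \tag{6}
$$

In particular $\Gamma$ is column sufficient, and $\det\Gamma\ge0$. If $\det\Gamma>0$, Propositions 4 and 6 give condition (a) of Proposition 2. This includes the case of thin $\beta$, where $\Gamma$ is empty.

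If $\det\Gamma=0$, choose $\lambda\ne0$ with $\Gamma\lambda=0$. Then $x=U\lambda\ne0$ satisfies (6), and $U^{\mathrm T}Wx=0$. We claim that $(Wx)_\beta=0$.

Otherwise, by (6), there is a cell $i$ whose first position belongs to $\beta$ and for which $x^2_i\ne0$. As $x$ is nonzero on this cell, $\beta$ contains at least three of its indices. Choose three of them, including the first position. The vector of $Z$ with this support lies in the column space of $U$. Its inner product with $Wx$ is a nonzero multiple of $x^2_i$, contrary to $U^{\mathrm T}Wx=0$. This proves the claim.

Since $Kx=0$, the vector $v=x_\beta$ satisfies condition (b). Proposition 2 now shows that $N$ is column sufficient. If $M$ is row sufficient, the same argument applies to $\sigma K^{\mathrm T}+W^{\mathrm T}$, using Proposition 5(ii).

(iii) Write a candidate solution as $Sx$, and put $y=p+Nx$. Since $Sp=p$, the problem $(p,H)$ reads

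$$
Sx\ge0,\qquad Sy\ge0,\qquad x*y=0. \tag{7}
$$

For $x\in Z$, formula (5) gives

$$
y^2=R(x^2-q-Mx^1),\qquad y^1+y^2=x^2,\qquad y^3=y^4=0. \tag{8}
$$

Let $z$ solve $(q,M)$, and take $x\in Z$ with $x^1=z$ and $x^2=w$. Then $y=(w,0,0,0)$ and $Sx=(z,w,3z+2w,2z+w)$, so (7) holds.

Conversely, suppose (7) holds. We first show that $x\in Z$. The vector with components $(1,1,-5,3)$ in one cell and zeros elsewhere belongs to $Z$, so it is annihilated by $K^{\mathrm T}$. Taking inner products of these vectors with $y$ gives

$$
y^1+y^2-5y^3+3y^4=-x^1-x^3-x^4. \tag{9}
$$

All four terms on the left are nonnegative. If $y^3_i<0$, then $x^3_i=0$, and component $i$ of (9) is positive on the left and nonpositive on the right. Hence $y^3=0$.

Write $x=\bar x+d$, where $\bar x\in Z$ and $d$ is supported in $\tau$. Put $\mu=\|y^4\|_\infty$. The rows of $W$ and $p$ indexed by $\tau$ vanish, so $y_\tau=\sigma K_{\tau\tau}d_\tau$. If $\mu>0$, Step 3 gives $\|d\|_\infty<\mu$.

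In that case choose $i$ with $y^4_i=\mu$. Then $0=x^4_i=2x^1_i+x^2_i+d^4_i$, so $x^2_i\le\|d\|_\infty$. The right side of (9) equals $x^2-d^3-d^4$. Consequently

$$
3\mu\le x^2_i-d^3_i-d^4_i\le3\|d\|_\infty<3\mu,
$$

a contradiction. Thus $y_\tau=0$, so $d=0$ and $x\in Z$.

Now (8) gives $0\le y^2\le x^2$. Together with $x^2*y^2=0$, this forces $y^2=0$. Hence $y^1=x^2=q+Mx^1$. By (7), $z=x^1$ solves $(q,M)$, and $Sx$ has the stated form.

(iv) Take $\varepsilon=1/(25n^3)$. The matrices $K$, $W$ and $K_{\tau\tau}^{-1}$ are computable in polynomial time. Let $L$ be a common denominator of the entries of $K$ and $W$, and let $B$ be the largest absolute value of an entry of $LK$ or $LW$.

Each principal minor of $LN(\sigma)$ is an integer polynomial whose coefficients have absolute sum at most $C=(4n)!\,(2B)^{4n}$. If it is nonzero, it has no root greater than $C$. The least integer exceeding both $C$ and $\|K_{\tau\tau}^{-1}\|_\infty$ has polynomial length and serves in Step 3. ■

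**Corollary.** Let $\mathcal C$ be the class of row sufficient, of column sufficient, or of sufficient matrices. For rational data:

(i) the problem of solving an LCP with matrix in $\mathcal C$, or finding that it has no solution, reduces in polynomial time to the same problem for hollow matrices in $\mathcal C$;

(ii) deciding whether a hollow matrix belongs to $\mathcal C$ is coNP-complete.

**Proof.** Part (i) is immediate from Theorem 3. For (ii), deciding membership in $\mathcal C$ is coNP-complete for unrestricted rational matrices, by [9] for the first two classes and by [6, Theorem 1.3] for the third. If $I+M$ is singular, then $M\notin\mathcal C$, and we output a fixed hollow matrix outside $\mathcal C$. Otherwise we output $H$. ■

**Discussion**

By Proposition 1, every principal submatrix of order 2 in a hollow row sufficient matrix is also column sufficient. This symmetry does not reach the whole matrix: Theorem 3 turns any row sufficient matrix that is not column sufficient into a hollow one of the same kind.

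The hollow matrices can even be taken nearly skew-symmetric. With $\varepsilon$ small and $\sigma$ large, $N(\sigma)/\sigma$ is as close as desired to the skew-symmetric matrix of rank 2 with entries $l-k$. Every neighborhood of that one matrix therefore contains, up to a positive factor, a hollow row sufficient extension of every row sufficient matrix of order $n$.

The matrices used in Theorem 2 are sufficient on one side only when $n\ge4$. We do not know whether a bounded number of additional indices is enough for all matrices that are both row and column sufficient. Theorem 3 gives the bound $3n$.

**Example 2.** Let $M=(1)$, so that $R=\tfrac12$. There is one cell, and $\sigma=2$ is admissible in Step 3. The construction gives

$$
H=\begin{pmatrix}0&2&-\frac72&\frac{11}2\\-3&0&-\frac32&\frac72\\4&2&0&-2\\-6&-4&2&0\end{pmatrix},\qquad
p=\begin{pmatrix}q/2\\-q/2\\0\\0\end{pmatrix}.
$$

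For $q=-2$ the original problem has $(z,w)=(2,0)$, and the unique solution of $(p,H)$ is $(2,0,6,4)$. For $q=2$ it has $(z,w)=(0,2)$, and the unique solution is $(0,2,4,2)$. In both cases the slack vector of the hollow problem is $(w,0,0,0)$.
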